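# NONNEGATIVE PRODUCT KERNELS FOR MULTIVARIATE BOUNDED DATA: THE CRITICAL DIMENSION IS TWELVE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Densities on a product of $d$ unit intervals and half-lines are often estimated by multiplying nonnegative univariate boundary kernels. We ask whether such an estimator can have the optimal mean integrated squared error (MISE) rate $n^{-4/(d+4)}$ and also be consistent up to the boundary, meaning that its mean absolute error tends to zero uniformly over the support. We allow arbitrary nonrandom nonnegative kernels and require both properties for all twice continuously differentiable densities, with a tail condition on the half-lines. This is possible if and only if $d\le 11$. For $d\ge12$, the MISE rates compatible with consistency are exactly those slower than $n^{-3/d}$, and a sum of $d-10$ nonnegative product kernels is necessary and sufficient to recover the optimal rate. For a single product we find, in every dimension, all attainable pairs of integrated and uniform rates. With bandwidths of optimal order, the usual gamma and beta product estimators already fail for $d\ge4$ at a corner where the density is positive. Adding one explicit term to their bandwidths achieves every attainable pair. For $d\le11$ it gives uniform strong consistency without changing the leading term of the MISE.

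*Key words and phrases.* Asymmetric kernels, product kernels, multivariate boundary bias, uniform consistency, lower bounds, nonnegative rank.

## 1 Introduction

The standard kernel density estimator is biased near the edge of a bounded support. Local linear kernels (Jones, 1993) and the multivariate boundary kernels of Müller and Stadtmüller (1999) remove this bias, but they take negative values. The beta and gamma kernels of Chen (1999, 2000) remove it and remain nonnegative. Bouezmarni and Rombouts (2007) treat multivariate data by choosing one such kernel for each variable and multiplying. They show that the MISE has the optimal rate $n^{-4/(d+4)}$, and they prove uniform strong consistency on compact sets that may touch the boundary.

These two results concern different bandwidths. The second requires $n\prod_j b_j^2/\log n\to\infty$, which the optimal bandwidths satisfy only when $d=1$. This raises a question about the construction itself. Is there any product of nonnegative kernels that has both properties at once?

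Earlier work on the limitations of asymmetric kernels deals with specific families. Zhang and Karunamuni (2010) examine the beta kernel at the endpoints. Bertin and Klutchnikoff (2011), Bertin, Genest, Klutchnikoff, and Ouimet (2023), and Ouimet (2026) show that beta, Dirichlet and gamma estimators are not minimax in $L^p$ for $p\ge4$. Ouimet and Tolosana-Delgado (2022) compute the variance of the Dirichlet estimator on each face of the simplex. Their uniform results, like those of Hirukawa, Murtazashvili, and Prokhorov (2022) and Funke and Hirukawa (2025) for beta and gamma products, hold on sets that stay at a shrinking distance from the boundary. With signed kernels, minimax rates are attained on the cube (Bertin, El Kolei, and Klutchnikoff, 2019) and at singular boundary points (Bertin and Klutchnikoff, 2026). Cai, Low, and Zhao (2007) study a conflict between global and local risks that comes from the smoothness class and not from the boundary. We know of no earlier result on what the product structure costs at the boundary.

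This paper answers the question for all nonrandom nonnegative kernels and for twice continuously differentiable densities with the tail condition of Section 2. The main tool is a finite sample inequality. Suppose a sum of $R\le d$ nonnegative product kernels has MISE at most $r$ and pointwise mean absolute error at most $\varepsilon$, at each of $2d+1$ fixed test densities. If $r$ and $\varepsilon$ are small, then

$$n\,\varepsilon^2\,r^{(4d+1-R)/12}\ \ge\ c(d)>0 .$$

Matching constructions show that the least number of products for which the optimal MISE rate is compatible with consistency up to the boundary is $\max(1,d-10)$.

The number twelve has a simple explanation. A nonnegative kernel of width $w$ at an endpoint has a bias of order $w$ on a layer of thickness $w$, which adds $w^3$ to the MISE. A product uses the same widths at a corner as along the faces, so its corner window holds about $nw^d$ observations. Consistency then needs $w^3\gg n^{-3/d}$, and this is compatible with $w^3=O(n^{-4/(d+4)})$ only if $d<12$.

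Two ingredients are borrowed. Testing a positive operator on polynomials of degree at most two is the method of Korovkin (1960). Changing the amount of smoothing near an endpoint is also an existing idea; see Dai and Sperlich (2010) for symmetric kernels and Malec and Schienle (2014) for gamma kernels.

Section 2 defines the estimators and Section 3 gives their convergence properties. Section 4 contains the lower bound and the optimal rates. Section 5 discusses the choice of the bandwidths and Section 6 concludes. All proofs are in the Appendix.

## 2 Nonparametric estimators

Let $X_1,\dots,X_n$ be independent with density $f$ on $D=I_1\times\dots\times I_d$, where each $I_j$ is $[0,1]$ or $[0,\infty)$. On the half-line put $\rho(z)=\omega(z)=z$. On the unit interval put $\rho(z)=\min(z,1-z)$ and $\omega(z)=z(1-z)$. Let

$$G(x)=\prod_{j=1}^d(1+x_j)^{-2}.$$

We write $\mathcal F$ for the set of densities that are twice continuously differentiable on $D$, boundary included, and whose derivatives of orders $0$, $1$ and $2$ are bounded by a multiple of $G$. On the cube the last condition is automatic.

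An estimator has *rank $R$* if it can be written as

$$\hat f(x)=\frac1n\sum_{i=1}^nK(x,X_i),\qquad K(x,t)=\sum_{m=1}^R\prod_{j=1}^dK_{mj}(x_j,t_j),\tag{1}$$

where the $K_{mj}$ are nonrandom, measurable and nonnegative. They may depend on $n$ in any way, they may vanish, and they need not integrate to one. Rank one is the nonnegative product kernel estimator. We use the risks

$$MISE(f)=E\int_D(\hat f-f)^2,\qquad MPE(f)=\sup_{x\in D}E|\hat f(x)-f(x)|.$$

The estimator is *consistent up to the boundary* at $f$ if the maximal pointwise error $MPE(f)$ tends to zero. This is a mild requirement, because the supremum is outside the expectation.

We study three estimators of the form (1).

**The gamma and beta product.** On the half-line, let $K(b,t)(z)$ be the gamma density in $t$ with shape $z/b+1$ and scale $b$. On the unit interval, let it be the beta density with parameters $z/b+1$ and $(1-z)/b+1$. The estimator of Bouezmarni and Rombouts (2007) is

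$$\hat f_b(x)=\frac1n\sum_{i=1}^n\prod_{j=1}^dK(b_j,X_{ij})(x_j).$$

With $b_0=n^{-2/(d+4)}$ and fixed $0<\alpha_1<\alpha_2$, the bandwidths of optimal order are

$$H_n=\{b:\ \alpha_1b_0\le b_j\le\alpha_2b_0,\ j=1,\dots,d\}.$$

**The widened product.** Given a boundary width $w>0$, define

$$\tilde f_b(x)=\frac1n\sum_{i=1}^n\prod_{j=1}^dK\big(b_j+\psi(x_j),X_{ij}\big)(x_j),\qquad \psi(z)=w\Big(1+\frac{\rho(z)}w\Big)^{-3/4}.\tag{2}$$

This estimator still has rank one. The exponent $3/4$ is large enough to give $\int\psi^2\le4w^3$. It is small enough to make the windows grow polynomially away from the endpoints, which avoids a logarithm in the uniform rate.

**A sum of products.** Let $K_0$ be a continuous, symmetric, unimodal density supported on $[-1,1]$, with $\kappa_2=\int t^2K_0(t)dt$ and $\kappa=\int K_0^2$. For $0<u\le h\le1/4$, let $z_u$ be the point nearest to $z$ among those with $\rho\ge u$. Put

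$$s_u(z)=\min\{h,\max(u,\rho(z))\},\qquad J_u(z,t)=\frac1{s_u(z)}K_0\Big(\frac{t-z_u}{s_u(z)}\Big).$$

This is a density in $t$ on the support. When $\rho(z)\ge h$ it is the standard kernel with bandwidth $h$.

For $2\le R\le d-1$, partition $D$ into the sets

$$D_m=\{\rho(x_j)\ge h\text{ for }j<m,\ \rho(x_m)<h\}\quad(m<R),\qquad D_R=\{\rho(x_j)\ge h\text{ for }j<R\}.$$

Let $0<w\le h$ and $v=h(w/h)^{1/d}$. For $m<R$, set $u_{mj}$ equal to $h$, $w$ or $v$ according as $j<m$, $j=m$ or $j>m$. Set $u_{Rj}=h$ for $j<R$ and $u_{Rj}=w$ for $j\ge R$. Define

$$\check f(x)=\frac1n\sum_{i=1}^n\sum_{m=1}^R1_{D_m}(x)\prod_{j=1}^dJ_{u_{mj}}(x_j,X_{ij}).\tag{3}$$

Each indicator is a product of univariate indicators, so $\check f$ has rank $R$.

## 3 Convergence properties

Throughout this section $f\in\mathcal F$. We begin with the reason for modifying $\hat f_b$.

**Proposition 1. Failure of $\hat f_b$ at a corner**

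*If $d\ge5$, then $\sup_{b\in H_n}\hat f_b(0)\to0$ in probability. If $d=4$, then for every $\eta>0$,*

$$\liminf_{n\to\infty}P\Big(\sup_{b\in H_n}\hat f_b(0)\le\eta\Big)>0 .$$

*Hence, if $d\ge4$ and $f(0)>0$, no choice of bandwidth in $H_n$, random or not, is consistent at the origin.*

This is an elementary consequence of the known order $(n\prod_jb_j)^{-1}$ of the corner variance. In the same situation, the asymptotic normality in Theorem 3 of Bouezmarni and Rombouts (2007) cannot hold at the origin, since the standardized estimator is bounded below.

**Assumptions on the bandwidth parameters**

**B1.** $w\to0$ and $nw^d\ge1$.

**B2.** $w/h\to0$, $h\log n\to0$ and $nW\to\infty$, where $W=w^{d-R+1}h^{R-1}$.

**Theorem 1. Uniform and integrated error of $\tilde f_b$**

*Suppose that B1 holds.*

*(a) For every $q\ge1$,*

$$\Big(E\sup_{b\in H_n}\sup_{x\in D}|\tilde f_b(x)-f(x)|^q\Big)^{1/q}=O\big(n^{-2/(d+4)}+w+(nw^d)^{-1/2}\big).$$

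*(b) For every nonrandom sequence $b\in H_n$, $MISE(f)=O(n^{-4/(d+4)}+w^3)$. If $w^3=o(n^{-4/(d+4)})$, then*

$$MISE(f)=\int\Big(\sum_jb_jB_j\Big)^2+\frac1n\prod_jb_j^{-1/2}\int V+o(n^{-4/(d+4)}),$$

*where $B_j(x)=\omega'(x_j)\partial_jf(x)+\frac12\omega(x_j)\partial_j^2f(x)$ and $V(x)=f(x)\prod_j(4\pi\omega(x_j))^{-1/2}$.*

The expansion in (b) is the same as for the unmodified estimator.

**Theorem 2. Uniform and integrated error of $\check f$**

*Let $2\le R\le d-1$ and suppose that B2 holds. Then $MPE(f)=O(h+(nW)^{-1/2})$ and*

$$MISE(f)=\frac{\kappa_2^2h^4}4\int\Big(\sum_j\partial_j^2f\Big)^2+\frac{\kappa^d}{nh^d}+O(w^3)+o\Big(h^4+\frac1{nh^d}\Big).$$

*If moreover $nW\ge n^\delta$ for some $\delta\in(0,1)$, then almost surely $\check f\to f$ uniformly on every compact subset of $D$.*

## 4 Lower bound and optimal rates

Let $g(x)=\prod_{j:I_j=[0,\infty)}e^{-x_j}$, which is the uniform density when $D$ is the cube. Let $\mathcal G\subset\mathcal F$ consist of $g$ and the $2d$ densities proportional to $x_jg(x)$ and $x_j^2g(x)$.

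**Theorem 3. Lower bound for all estimators of rank $R$**

*There is a constant $c>0$, depending only on $d$, such that the following holds for every $n$, every estimator of rank $R$ and all $r,\varepsilon>0$.*

*(a) If $MISE\le r$ on $\mathcal G$, then $nr^{(d+4)/4}\ge c$.*

*(b) If $MPE\le\varepsilon$ on $\mathcal G$, then $n\varepsilon^{d+2}\ge c$.*

*(c) If both bounds hold, $R\le d$ and $\max(r,\varepsilon)\le c$, then*

$$n\,\varepsilon^2\,r^{(4d+1-R)/12}\ge c .$$

Parts (a) and (b) are the usual balances between bias and variance for a nonnegative kernel, in the interior and at a corner. They do not involve the rank. Part (c) is the new constraint, and it leads to the two main results.

**Theorem 4. Optimal MISE rate under consistency up to the boundary**

*Let $R\ge1$ and $0<r_n\to0$. There is a sequence of estimators of rank $R$ with $MISE(f)=O(r_n)$ and $MPE(f)\to0$ for every $f\in\mathcal F$ if and only if*

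$$\begin{cases}\liminf n^{4/(d+4)}r_n>0,&\text{when }R\ge d-10,\\[2pt] n^{12/(4d+1-R)}r_n\to\infty,&\text{when }R\le d-11.\end{cases}$$

*In particular, the least rank for which $r_n=n^{-4/(d+4)}$ is possible is $\max(1,d-10)$, and a single product suffices exactly when $d\le11$. For $R\ge d-10$ the estimators can also be chosen to converge almost surely, uniformly on compact subsets of $D$.*

**Theorem 5. All attainable rates for a single product**

*Let $0<r_n\to0$ and $0<\varepsilon_n\to0$. There is a sequence of estimators of rank one with $MISE(f)=O(r_n)$ and $MPE(f)=O(\varepsilon_n)$ for every $f\in\mathcal F$ if and only if the three sequences*

$$nr_n^{(d+4)/4},\qquad n\varepsilon_n^{d+2},\qquad n\varepsilon_n^2r_n^{d/3}$$

*are bounded away from zero. In that case the estimator (2), with nonrandom $b\in H_n$ and $w=(n\varepsilon_n^2)^{-1/d}$, attains both rates. It also satisfies $E\sup_{x\in D}|\tilde f_b(x)-f(x)|=O(\varepsilon_n)$.*

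**Remark 1.** Nonnegativity and low rank are both needed for the obstruction. A product of local linear kernels has signed factors, and its bias and variance are $O(h^2)$ and $O(1/(nh^d))$ up to the corners. Theorem 2 shows that nonnegative kernels of higher rank also escape it. Nonlinear corrections, such as that of Jones and Foster (1996), are not of the form (1).

**Remark 2.** Since $\hat f\ge0$ and $E|\hat f-f|=E(\hat f-f)+2E(f-\hat f)_+$, uniform consistency in probability on $D$ and a uniformly vanishing bias together imply $MPE(f)\to0$ for bounded $f$. The proof of Theorem 3 only uses points of $[0,1]^d$. Thus for $d\ge12$ a nonnegative product cannot have optimal MISE rate, uniformly vanishing bias and uniform consistency in probability on all of $\mathcal G$, even if uniformity is required only on compact sets.

## 5 Bandwidth selection

For $d\le11$, take $w=n^{-\lambda}$ in (2) with

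$$\frac4{3(d+4)}<\lambda<\frac1d .\tag{4}$$

This range is nonempty exactly when $d\le11$, and it does not depend on $f$. By Theorem 1(b), the leading term of the MISE is unchanged, and so are the bandwidths that minimize it. By Theorem 1(a) with large $q$ and the Borel–Cantelli lemma,

$$\sup_{b\in H_n}\sup_{x\in D}|\tilde f_b(x)-f(x)|\to0\quad\text{almost surely.}$$

Any data-driven choice in $H_n$ therefore gives a uniformly strongly consistent estimator. This includes the least squares cross-validation rule of Bouezmarni and Rombouts (2007).

Table 1 follows from Proposition 1 and from Theorems 4 and 5 with $r_n=n^{-4/(d+4)}$. For $d\le3$, the best uniform rate is reached with $\lambda=1/(d+2)$, which lies in (4). In these dimensions the gain has no first-order cost in MISE.

Table 1: Estimators of rank one with the optimal MISE rate. The middle column assumes $f(0)>0$.

| $d$ | Standard deviation of $\hat f_b(0)$, $b\in H_n$ | Best uniform rate, attained by (2) |
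|---|---|---|
| 1 | $n^{-3/10}$ | $n^{-1/3}$ |
| 2 | $n^{-1/6}$ | $n^{-1/4}$ |
| 3 | $n^{-1/14}$ | $n^{-1/5}$ |
| 4 to 11 | does not tend to zero | $n^{-(12-d)/(6d+24)}$ |
| 12 or more | diverges | consistency is impossible |

## 6 Conclusion

For densities in $\mathcal F$, a product of nonnegative boundary kernels can combine the optimal MISE rate with consistency up to the boundary in dimensions one to eleven, and in no others. Each further dimension requires one further product. For a single product, the widened gamma and beta estimators achieve every attainable pair of integrated and uniform rates.

The lower bound concerns nonrandom kernels, and it would be useful to extend it to suitable classes of data-driven ones. For $R\ge2$ we have determined when consistency is possible, but not the whole set of attainable uniform rates. The finite sample choice of $w$ also remains to be studied.

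## Appendix

The letters $C$ and $c$ denote positive constants that do not depend on $n$, $x$ or the bandwidths. In the proof of Theorem 3 they depend only on $d$. We write $P$ and $P_n$ for the true and empirical distributions, and $|B|$ for Lebesgue measure.

Besides Rosenthal's moment inequality, we use two published facts.

- A log-concave density on the line with standard deviation $\sigma$ is bounded by $1/\sigma$. A variable $Z$ with such a density satisfies $(E|Z|^q)^{1/q}\le2qE|Z|$ for integers $q\ge1$ (Lovász and Vempala, 2007, Lemma 5.5 and Theorem 5.22).
- For any distribution function $F$ on $\mathbb R^d$ and its empirical version $F_N$, we have $P(\sqrt N\sup|F_N-F|>y)\le C(d)e^{-y^2}$ for all $y>0$ (Kiefer, 1961).

### Proof of Proposition 1

For $b\le1$, both kernels satisfy $K(b,t)(0)\le2b^{-1}e^{-t/b}$. Hence, for large $n$,

$$\sup_{b\in H_n}\hat f_b(0)\le\frac1n\sum_i\xi(X_i),\qquad\xi(t)=Cb_0^{-d}\exp\Big(-\frac{t_1+\dots+t_d}{\alpha_2b_0}\Big).$$

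Let $B=[0,Mb_0]^d$ with $M$ fixed. Since $f$ is bounded,

$$E[\xi1_{B^c}]\le Ce^{-M/\alpha_2},\qquad nP(B)\le CM^dn^{(4-d)/(d+4)}.$$

The probability that $B$ contains no observation therefore tends to one if $d\ge5$, and stays away from zero if $d=4$. Given this event, $n^{-1}\sum_i\xi(X_i)$ has mean at most $2Ce^{-M/\alpha_2}$ for large $n$. Markov's inequality, with $M$ arbitrarily large, gives both claims. ■

### Proof of Theorem 1

We first bound the stochastic term for a whole class of product kernels.

**Lemma 1.** *Let $f$ be bounded, $\gamma\in(0,1)$, $A>0$ and $q\ge1$. Let $u_1,\dots,u_d\in(0,1/2]$ satisfy $nU\ge1$, where $U=\prod_ju_j$, and put $\ell_j(z)=u_j(1+\rho(z)/u_j)^\gamma$. Let $\mathcal K$ be the class of products $k(t)=\prod_jk_j(t_j)$ in which $k_j$ is a unimodal density on $I_j$, with a mode $z_j$ such that $\sup k_j\le A/\ell_j(z_j)$. Then $\sup_{k\in\mathcal K}|\int k\,d(P_n-P)|$ is bounded by a random variable with $L^q$ norm at most $C(nU)^{-1/2}$, where $C$ depends only on $d$, $\gamma$, $A$, $q$ and $\sup f$.*

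*Proof.* Let $\nu=1/(1-\gamma)$. If $I_j$ is the half-line, cut it at the points $u_ji^\nu$, $i=0,1,\dots$. If it is the unit interval, reduce $u_j$ by a bounded factor so that $1/2$ is one of these points, cut $[0,1/2]$ in the same way, and reflect. The interval with index $i$ has length of order $u_j(i+1)^{\nu-1}$, which is also the order of $\ell_j$ on that interval. Neighbouring intervals have comparable lengths.

We claim that

$$\sum_E|E|\sup_Ek_j\le C,\tag{5}$$

where the sum is over the intervals $E$ of the partition. The interval containing $z_j$ and its neighbours contribute at most $CA$. Any other interval $E$ has a neighbour $E'$ lying between it and the mode, and $|E|\sup_Ek_j\le C\int_{E'}k_j$. Summing proves (5).

For a cell $\Lambda$ of the product partition, let $\Delta_\Lambda$ be the supremum of $|P_n(B)-P(B)|/|\Lambda|$ over rectangles $B\subset\Lambda$. Put $\Delta=\sup_\Lambda\Delta_\Lambda$. The upper level sets of $k_j$ are intervals. So on $\Lambda=\prod_jE_j$, the function $k$ is a mixture of indicators of rectangles with total weight $\prod_j\sup_{E_j}k_j$. By (5), $|\int k\,d(P_n-P)|\le C\Delta$ for all $k\in\mathcal K$.

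Let $N$ be the number of observations in $\Lambda$. Then $n|\Lambda|\Delta_\Lambda$ is at most $|N-nP(\Lambda)|$ plus $N$ times the discrepancy, over rectangles, between these $N$ observations and $P(\cdot\mid\Lambda)$. Given $N$, Kiefer's inequality bounds the $q$th moment of the second term by $CN^{q/2}$. Since $P(\Lambda)\le C|\Lambda|$ and $n|\Lambda|\ge c$, Rosenthal's inequality gives $E\Delta_\Lambda^q\le C(n|\Lambda|)^{-q/2}$ for $q\ge2$. Therefore

$$E\Delta^q\le C(nU)^{-q/2}\Big(\sum_{i\ge0}(i+1)^{-(\nu-1)q/2}\Big)^d .$$

The series converges for large $q$, and smaller $q$ follow from Jensen's inequality. ■

*Properties of the kernels.* Put $\beta_j=b_j+\psi(x_j)$, which is at most one for large $n$. Let $Y_1,\dots,Y_d$ be independent with densities $K(\beta_j,\cdot)(x_j)$, so that $E\tilde f_b(x)=Ef(Y)$. These densities are log-concave with mode $x_j$. Dropping the index $j$, we have for the gamma kernel

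$$EY-x=\beta,\qquad \operatorname{var}Y=\beta(x+\beta),$$

and for the beta kernel

$$EY-x=\frac{\beta(1-2x)}{1+2\beta},\qquad\operatorname{var}Y=\frac{\beta(x+\beta)(1-x+\beta)}{(1+2\beta)^2(1+3\beta)} .$$

In both cases $\operatorname{var}Y\ge c\beta(\rho+\beta)$, where $\rho=\rho(x)$. With $y=\rho/w$,

$$\psi(\rho+\psi)=w^2(1+y)^{-3/4}\big(y+(1+y)^{-3/4}\big)\ge\tfrac12w^2(1+y)^{1/4}.$$

Log-concavity now gives

$$\sup_tK(\beta,t)(x)\le C\min\Big\{(b\rho)^{-1/2},\ w^{-1}(1+\rho/w)^{-1/8}\Big\}.\tag{6}$$

It also gives $E|Y-x|^q\le C(\beta(1+x))^{q/2}$ for integers $q$. Taking $q=8$ shows that $P(Y<x/2)\le Cx^{-4}$ for $x\ge1$. By independence, with $\wedge$ the coordinatewise minimum,

$$E\,G(x\wedge Y)^2\le C\,G(x)^2.\tag{7}$$

*Part (a).* On the segment from $x$ to $Y$, the second derivatives of $f$ are at most $CG(x\wedge Y)$. Taylor's formula, the Cauchy–Schwarz inequality and (7) yield

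$$|E\tilde f_b(x)-f(x)|\le CG(x)\sum_j\beta_j(1+x_j)\le CG(x)^{1/2}\Big(b_0+\sum_j\psi(x_j)\Big).\tag{8}$$

So the bias is $O(b_0+w)$, uniformly in $x$ and $b$. By (6), the kernels for all $x\in D$ and $b\in H_n$ belong to the class of Lemma 1 with $\gamma=1/8$ and $u_j=w$. This proves (a).

*Part (b).* Since $\int\psi^2\le4w^3$, inequality (8) shows that the integrated squared bias is $O(b_0^2+w^3)$. Write $K(x,t)$ for the kernel of $\tilde f_b$. By (6) and (7),

$$\prod_jb_j^{1/2}\int K(x,t)^2f(t)dt\le CG(x)\prod_j\rho(x_j)^{-1/2}.\tag{9}$$

The right side is integrable, so the integrated variance is $O(n^{-1}b_0^{-d/2})=O(b_0^2)$. This proves the first claim.

Now let $w^3=o(b_0^2)$ and fix an interior point $x$. Then $\psi(x_j)=O(w^{7/4})=o(b_0)$, so $\beta_j/b_j\to1$. The moment formulas and the continuity of the second derivatives give

$$e_n(x):=b_0^{-1}\Big|E\tilde f_b(x)-f(x)-\sum_jb_jB_j(x)\Big|\to0 .$$

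By (8) and the bound $|B_j|\le CG^{1/2}$,

$$e_n\le\min(e_n,CG^{1/2})+CG^{1/2}\sum_j\psi(x_j)/b_0 .$$

The first term tends to zero in $L^2$ by dominated convergence. The second has squared norm $O(w^3/b_0^2)=o(1)$. This gives the bias term of the expansion.

For the variance, $K(\beta_j,\cdot)(x_j)^2$ is a constant times a gamma or beta density that concentrates at $x_j$. By Stirling's formula the constant is asymptotic to $(4\pi\beta_j\omega(x_j))^{-1/2}$, as in Chen (1999, 2000). So the left side of (9) tends to $V(x)$, and dominated convergence applies. Finally, $\int(E\tilde f_b)^2=O(1)$ by (7). ■

### Proof of Theorem 2

Let $x\in D_m$ and let $Y$ have the density in $t$ given by the kernel of (3) at $x$. Then $|Y_j-x_j|\le2h$ and $|EY_j-x_j|\le u_{mj}1\{\rho(x_j)<u_{mj}\}$. Taylor's formula gives

$$|E\check f(x)-f(x)|\le CG(x)\Big(h^2+\sum_ju_{mj}1\{\rho(x_j)<u_{mj}\}\Big).\tag{10}$$

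The terms with $j<m$ vanish on $D_m$. A term with $u_{mj}=w$ has squared integral $O(w^3)$. A term with $u_{mj}=v$ occurs only in the layer $\rho(x_m)<h$, so its squared integral is $O(hv^3)=o(h^4)$.

Let $S_h$ be the set where $\rho(x_j)<h$ for some $j$. The integrated squared bias on $S_h$ is thus $O(w^3)+o(h^4)$. Off $S_h$ the estimator is the standard one. There the bias divided by $h^2$ is dominated by $CG$ and converges pointwise to $\frac12\kappa_2\sum_j\partial_j^2f$.

Next,

$$\int K(x,t)^2f(t)dt\le\frac{CG(x)}{\prod_js_w(x_j)},\qquad\int_{\rho<h}\frac{dz}{s_w(z)}\le2+2\log\frac hw .$$

For large $n$ we have $w\ge W\ge1/n$, so the last bound is $O(\log n)=o(1/h)$. Hence $S_h$ contributes $o(1/(nh^d))$ to the integrated variance. Off $S_h$, the quantity $h^d\int K(x,t)^2f(t)dt$ is dominated by $CG$ and tends to $\kappa^df(x)$. Since $\int(E\check f)^2=O(1)$, the MISE expansion follows.

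On $D_m$ the kernel is at most $C/\prod_ju_{mj}$. This product equals $W$ for $m=R$. For $m<R$, since $d-R+1\ge2$,

$$\prod_ju_{mj}\ge wv^{d-1}\ge h^d(w/h)^2\ge W .$$

So the variance is $O(1/(nW))$ uniformly in $x$. By (10) the bias is $O(h)$, which gives the bound on $MPE$.

Finally, suppose that $nW\ge n^\delta$. Apply Lemma 1 on each $D_m$, with $\gamma=\delta/2$ and $u_j=u_{mj}^{1/(1-\gamma)}$. On a compact set $\ell_j\le Cu_{mj}$, so the kernels belong to the class of the lemma. Also $nU\ge nW^{1/(1-\gamma)}$ is at least a positive power of $n$. Taking $q$ large and using the Borel–Cantelli lemma completes the proof. ■

### Proof of Theorem 3

We need two lemmas. The first shows that a kernel cannot be accurate if it puts a fixed share of its mass on a set with few observations.

**Lemma 2.** *Let $\xi\ge0$ and $Z=n^{-1}\sum_i\xi(X_i)$, and let $B$ be a measurable set and $\tau>0$. Suppose that $E\xi\le2$, $E[\xi1_B]\ge\tau$ and $P(B)\le\tau/4$. If $E|Z-z|\le\varepsilon\le\tau/8$ for some constant $z$, then $nP(B)\varepsilon^2\ge\tau^2/64$.*

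*Proof.* Let $p=P(B)$ and $\sigma^2=np(1-p)$, and let $N$ be the number of observations in $B$. Then

$$E(Z\mid N)-EZ=\frac{N-np}{\sigma^2}\operatorname{cov}(\xi,1_B),\qquad\operatorname{cov}(\xi,1_B)\ge\tau-2p\ge\tau/2 .$$

Since $E(N-np)^4\le\sigma^2+3\sigma^4$, Hölder's inequality gives $E|N-np|\ge\sigma^2/\sqrt{1+3\sigma^2}$. By Jensen's inequality,

$$2\varepsilon\ge E|Z-EZ|\ge\frac{\tau}{2\sqrt{1+3np}} .$$

Thus $1+3np\ge\tau^2/(16\varepsilon^2)\ge4$, and so $3np\ge\frac34\tau^2/(16\varepsilon^2)$. ■

The second lemma shows that one of the $R$ products must carry weight both in the interior and on many faces. It is a weighted analogue of the fact that the complement of a subcube of codimension $s$ in $\{0,1\}^d$ cannot be covered by fewer than $s$ subcubes contained in it.

**Lemma 3.** *Let $R\le d$, $\eta=1/(8d)$ and $\delta=1/(2d^2)$. For at most $R$ indices $m$, let $a_m>0$, $\theta_{mj}\ge0$ and $A_m(S)=a_m\prod_{j\in S}\theta_{mj}$. Suppose that*

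$$\Big|\sum_mA_m(S)-1\Big|\le\eta\quad\text{for all }S\subset\{1,\dots,d\}.$$

*Then there is an $m$ such that $a_m\ge\delta$ and $a_m\theta_{mj}\ge\delta$ for at least $d-R+1$ indices $j$.*

*Proof.* Taking $S=\{j:\theta_{mj}>1\}$ gives

$$a_m\Big(1+\sum_j(\theta_{mj}-1)_+\Big)\le A_m(S)\le1+\eta .$$

Therefore

$$\sum_ja_m\theta_{mj}\le1+\eta-a_m+\sum_ja_m\min(1,\theta_{mj}).$$

Suppose the conclusion fails. Then for each $m$, at most $d-R$ terms of the last sum reach $\delta$, so this sum is at most $(d-R)a_m+d\delta$. Add over $m$, and use the hypothesis for singletons and for the empty set:

$$d(1-\eta)\le R(1+\eta+d\delta)+(d-R-1)+d\eta .$$

This implies $1\le3d\eta+d^2\delta=7/8$, a contradiction. ■

*Reduction to moments.* Let $Q=[0,1]^d$, on which $e^{-d}\le g\le1$. Define

$$L(x,t)=K(x,t)\frac{g(t)}{g(x)},\qquad T\varphi(x)=\int_DL(x,t)\varphi(t)dt .$$

Since $g$ is a product, $L=\sum_m\prod_jL_{mj}(x_j,t_j)$ with $L_{mj}\ge0$.

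Let $\varphi$ be one of the functions $1$, $t_j$, $t_j^2$, and put $c_\varphi=\int\varphi g\le2$. Under the density $\varphi g/c_\varphi\in\mathcal G$, the bias of $\hat f$ is $g\,(T\varphi-\varphi)/c_\varphi$. With $C_0=2e^d$, the two risk bounds therefore imply, respectively,

$$\|T\varphi-\varphi\|_{L^2(Q)}\le C_0\sqrt r,\qquad\sup_Q|T\varphi-\varphi|\le C_0\varepsilon .\tag{11}$$

Put $h=r^{1/4}$ and $w=r^{1/3}$. Expanding the square and using the first bound in (11) gives

$$\int_Q\int_D(t_j-x_j)^2L(x,t)\,dt\,dx\le4C_0h^2 .\tag{12}$$

From now on the sample has density $g$. For $x\in Q$ and any set $B\subset D$,

$$P(B)\le|B|,\qquad EK(x,X)\le T1(x),\qquad E[K(x,X)1_B(X)]\ge e^{-d}\int_BL(x,t)dt .\tag{13}$$

Parts (a) and (b) are trivial when $r$, respectively $\varepsilon$, exceeds a fixed constant. So we may assume throughout that they are small.

*Part (a).* Let $B(x)=\{t\in D:|t_j-x_j|\le Mh\text{ for all }j\}$. By (11), (12) and Markov's inequality, $\int_Q\int_{B(x)}L\ge1/2$ for a suitable $M=M(d)$. The Cauchy–Schwarz inequality and (13) give $\int_QEK(x,X)^2dx\ge ch^{-d}$. Also $\int_Q(EK(x,X))^2dx\le4$. The integrated variance is at most $r$, so $nr\ge cr^{-d/4}-4$. This proves (a).

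*Part (b).* By (11), $|T1(0)-1|\le C_0\varepsilon$ and $\int t_jL(0,t)dt\le C_0\varepsilon$. For a suitable $M=M(d)$, Markov's inequality gives $\int_BL(0,t)dt\ge1/2$ with $B=[0,M\varepsilon]^d$. Lemma 2 with $\xi=K(0,\cdot)$ and (13) yield $n(M\varepsilon)^d\varepsilon^2\ge c$.

*Part (c).* For $S\subset\{1,\dots,d\}$, let $Q_S=\{x\in Q:x_j\le w\text{ for }j\in S\}$ and

$$A_m(S)=\frac1{|Q_S|}\int_{Q_S}\int_D\prod_jL_{mj}(x_j,t_j)\,dt\,dx .$$

The sum $\sum_mA_m(S)$ is the average of $T1$ over $Q_S$. By (11), it lies within $C_0\varepsilon\le1/(8d)$ of one.

Let $p_{mj}=\int_0^1\int_{I_j}L_{mj}\,dt\,dx$. If some $p_{mj}$ is zero, then $A_m(S)=0$ for every $S$, and we discard that index $m$. For the remaining indices all $p_{mj}$ are positive, and they are finite because their product is $A_m(\emptyset)\le2$. By Tonelli's theorem, $A_m(S)$ has the form in Lemma 3, with

$$a_m=\prod_jp_{mj},\qquad\theta_{mj}=\frac1{wp_{mj}}\int_0^w\int_{I_j}L_{mj}\,dt\,dx .$$

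So there are an index $m$ and a set $S$ of size $k=d-R+1$ such that $a_m\ge\delta$ and $A_m(\{j\})\ge\delta$ for $j\in S$. Since $a_m\le2$,

$$A_m(S)=a_m^{1-k}\prod_{j\in S}A_m(\{j\})\ge(\delta/2)^d .\tag{14}$$

Let $\pi_j$ be the probability measure with density proportional to $L_{mj}(x_j,t_j)$, on $[0,w]\times I_j$ if $j\in S$ and on $[0,1]\times I_j$ otherwise. For $j\in S$, nonnegativity of the other terms, the Cauchy–Schwarz inequality and (11) give

$$A_m(\{j\})\int t_j\,d\pi_j\le\frac1w\int_{Q_{\{j\}}}\int_Dt_jL(x,t)\,dt\,dx\le\frac w2+C_0\sqrt{\frac rw}=\Big(\frac12+C_0\Big)w .$$

For $j\notin S$, nonnegativity and (12) give

$$a_m\int(t_j-x_j)^2d\pi_j\le4C_0h^2 .$$

By Markov's inequality there is an $M=M(d)$ such that $\pi_j(t_j\le Mw)\ge1/2$ for $j\in S$, and $\pi_j(|t_j-x_j|\le Mh)\ge1/2$ for $j\notin S$. Define

$$B(x)=\{t\in D:\ t_j\le Mw\text{ for }j\in S,\ |t_j-x_j|\le Mh\text{ for }j\notin S\}.$$

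On $Q_S\times D$, the $m$th term of $L$ is proportional to the density of $\pi_1\otimes\dots\otimes\pi_d$. Hence, by (14),

$$\frac1{|Q_S|}\int_{Q_S}\int_{B(x)}L(x,t)\,dt\,dx\ge2^{-d}A_m(S)\ge(\delta/4)^d .$$

Choose $x\in Q_S$ at which the inner integral is at least $(\delta/4)^d$. By (13), the function $\xi=K(x,\cdot)$ satisfies $E\xi\le2$ and $E[\xi1_{B(x)}]\ge\tau:=(\delta/(4e))^d$. Moreover,

$$P(B(x))\le(2M)^dw^kh^{d-k}=(2M)^dr^{(4d+1-R)/12}.$$

For small $r$ and $\varepsilon$, Lemma 2 applies with $z=g(x)$, and it proves (c). ■

### Proof of Theorem 4

*Necessity.* The set $\mathcal G$ is finite. So Theorem 3 applies with $r=Cr_n$ and with some positive sequence $\varepsilon\to0$. Part (a) gives the first condition. Part (c) gives $nr_n^{(4d+1-R)/12}\ge c/\varepsilon^2\to\infty$, which is the second.

*Sufficiency when $R\ge d-10$.* If $d\le11$, use (2) with $w$ chosen as in (4). Theorem 1 gives all the claims, as explained in Section 5.

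If $d\ge12$, use (3) with rank $d-10$, $h=n^{-1/(d+4)}$ and $w=h^{27/20}$. Then

$$w^3=h^{81/20}=o(h^4),\qquad nW=nw^{11}h^{d-11}=h^{-3/20},$$

and Theorem 2 gives all the claims.

*Sufficiency when $R\le d-11$.* The sequence $n^{-1/d}$ satisfies the stated condition, so we may replace $r_n$ by $\min(r_n,n^{-1/d})$. Since $4d+1-R\ge3d+12$, the condition implies $n^{4/(d+4)}r_n\to\infty$. Take $w=r_n^{1/3}$ and $h=r_n^{1/4}$.

If $R=1$, then $nw^d\to\infty$, and Theorem 1 applies to (2). If $R\ge2$, then $nW=nr_n^{(4d+1-R)/12}\to\infty$, so B2 holds. Also $1/(nh^d)=O(r_n)$, and Theorem 2 applies to (3). In both cases $MISE(f)=O(r_n)$ and $MPE(f)\to0$.

Finally, if $R\le d-11$, then $12/(4d+1-R)\le4/(d+4)$, so $r_n=n^{-4/(d+4)}$ violates the condition. This identifies the least rank. ■

### Proof of Theorem 5

Necessity follows from the three parts of Theorem 3 with $R=1$, $r=Cr_n$ and $\varepsilon=C\varepsilon_n$.

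For sufficiency, let $w=(n\varepsilon_n^2)^{-1/d}$, so that $(nw^d)^{-1/2}=\varepsilon_n$. The second condition gives $w=O(\varepsilon_n)$, and hence B1 for large $n$. It also gives $n^{-2/(d+4)}\le n^{-1/(d+2)}=O(\varepsilon_n)$. The first and third conditions give $n^{-4/(d+4)}=O(r_n)$ and $w^3=O(r_n)$. Theorem 1 now yields both rates. ■
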